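# Interaction-Grounded Learning with a Helpful Partner

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine a user who trains a device through a noisy brain sensor and wants the training to succeed. Instead of reacting to each action, the user could remember several outcomes and signal a summary. In Interaction-Grounded Learning (IGL), the guarantees of Xie, Langford, Mineiro and Momennejad (2021) carry a factor $1/\Delta$, where $\Delta$ is the quality of the best reward decoder. We determine how far such a partner can reduce this factor. With $d$ equally likely contexts, $K$ actions, a long horizon $T$, and a partner with $M\gg\log(1/\Delta)$ memory states, the minimax regret is

$$\sqrt{dKT}\cdot\min\left\{\frac1\Delta,\ 1+\Big(\frac{d}{M\Delta}\Big)^{1/3}+\sqrt{\frac{d}{\log M}}\right\}$$

up to subpolynomial factors. The gap is polylogarithmic when $M$ is at least a fixed power of $1/\Delta$. With $o(\log(1/\Delta)/\log\log(1/\Delta))$ states, the factor stays at $\Delta^{-1+o(1)}$. For fixed $d$, the exponent therefore drops from $1$ to $1/3$ at about $\log_2\log(1/\Delta)$ bits of memory. For rich policy classes, $1/\Delta$ is optimal up to a constant.

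## 1 Introduction

In IGL, a learner never sees its reward. It sees a feedback vector whose distribution depends on the reward in an unknown way. Xie et al. (2021) showed that a policy and a reward decoder can be learned together in this setting. Both their batch guarantee and their regret guarantee scale with $1/\Delta$, where $\Delta$ measures how well the best decoder separates the two rewards. A weak sensor thus multiplies the required number of interactions by $1/\Delta^2$.

Their model takes the source of feedback to be oblivious. Their paper closes by proposing a two-agent variant, in which a partner who privately observes the reward adjusts the feedback to assist the learner. We study how much that assistance can improve their guarantees.

The relevant resource is the partner's memory. Sending one reliable bit takes about $1/\Delta^2$ rounds, and the partner sees that many rewards in the meantime. The question is how informative a bit it can prepare from them. Interaction makes lower bounds difficult here. The learner has unlimited memory, observes the partner's state weakly in every round, and can tell the partner what to do next. It might therefore serve as external memory for the partner. We prove that this brings little benefit.

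### Our contribution

Section 2 defines IGL with a helpful partner. The original model is the special case of one particular two-state partner.

Section 3 proves the lower bound (Theorem 1), which holds even when the feedback distributions are known. Its main step shows that weak observation and steering increase the Fisher information of a finite-state partner by at most a constant factor, over nearly $1/\Delta^2$ rounds. A second inequality shows that a small memory cannot serve many contexts at once.

Section 4 gives a protocol with matching exponents (Theorem 2). It does not know the feedback distributions and needs no baseline policy that is known to be bad.

Section 5 shows that help fails for rich policy classes (Theorem 3). There the factor $1/\Delta$ cannot be improved by more than a constant.

## 2 Problem Definition

In round $t$, a context $x_t$ is drawn uniformly from $[d]$, and the learner picks $a_t\in[K]$, where $K\ge2$. A reward $r_t\in\{0,1\}$ with mean $R(x_t,a_t)$ is shown only to the partner.

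The *public history* $h_t$ consists of all contexts and actions through round $t$, all earlier feedback, and shared random bits. The partner has $M\ge2$ states. It updates its state and chooses one of two *expressions*:

$$s_t=f_t(h_t,s_{t-1},r_t)\in[M],\qquad u_t=u_t(h_t,s_t)\in\{-1,+1\}.$$

The learner then observes $y_t\sim P_{u_t}$. Neither agent knows $R$, $P_+$ or $P_-$. A *protocol* specifies the strategies of both agents. The partner reads the public history for free, so only its memory of rewards is charged.

The *oblivious partner* has $s_t=r_t$ and $u_t=2r_t-1$. It gives exactly the conditional independence model of Xie et al. (2021).

The learner has a finite class $\Psi$ of decoders $\psi:\mathcal Y\to[0,1]$. Write $\Delta\psi=\mathbb E_{P_+}\psi-\mathbb E_{P_-}\psi$.

**Assumption 1 (Decodability).** For a known $\Delta\in(0,1/2]$, some $\psi\in\Psi$ has $\Delta\psi\ge\Delta$.

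The policy class $\Pi$ contains all maps $[d]\to[K]$, so $\log|\Pi|=d\log K$. Let $V(\pi)$ be the expected reward of $\pi$, let $\pi^\star$ maximize it, and define

$$\mathrm{Regret}(T)=TV(\pi^\star)-\mathbb E\sum_{t\le T}R(x_t,a_t).$$

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between lines. Throughout,

$$\kappa=\min\left\{\frac1\Delta,\ 1+\Big(\frac{d}{M\Delta}\Big)^{1/3}+\sqrt{\frac{d}{\log M}}\right\},\qquad \lambda=\log\frac{2d}{\Delta},\qquad T_0=dK(d+\Delta^{-2})^5 .$$

## 3 Limits of a Helpful Partner

The lower bounds use *binary tasks*. In these, $y_t\in\{-1,+1\}$ has mean $\Delta u_t$, and $\Psi$ contains only $\mathbf 1\{y=1\}$. Assumption 1 holds, and only $R$ is unknown.

### 3.1 Information in a Block

Fix the shared random bits. Cut time into blocks of $n$ rounds, and reveal the partner's state at the end of each block. Condition on everything revealed before a block and on the contexts within it. When $R\equiv1/2$, the block has the following form.

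**Definition (Relay).** A *relay* of length $n$ starts at a fixed state $s_0$ and reads independent uniform signs $\xi_1,\dots,\xi_n$. At step $t$:

- the label $j_t$ is a function of $y_{<t}$;
- the state $s_t\in[M]$ is a function of $(y_{<t},s_{t-1},\xi_t)$;
- the expression $u_t$ is a function of $(y_{<t},s_t)$;
- the sign $y_t$ has conditional mean $\Delta u_t$.

The relay has *multiplicity* $\nu$ if no label ever occurs more than $\nu$ times. With $e_j$ the standard basis vectors, put

$$S_t=\sum_{i\le t}\xi_ie_{j_i},\qquad O=(y_{\le n},s_n),\qquad J=\mathbb E\,\big|\mathbb E[S_n\mid O]\big|^2,$$

where $|\cdot|$ is the Euclidean norm.

In a block, $\xi_t=2r_t-1$ and $j_t=(x_t,a_t)$, and we take $\nu$ to be the largest number of occurrences of one context. The quantity $J$ is then the trace of the Fisher information of $O$ about $2R-1$. Bounding it is enough to bound the regret.

**Lemma 1.** Suppose that $\bar J\ge1$ bounds the expectation of $J$ over the block's contexts, for every protocol and every past. If $T\ge dKn^5$, then every protocol has

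$$\mathrm{Regret}(T)\ge c\sqrt{dKT}\,\sqrt{n/\bar J}$$

on some binary task. The same bound divided by $T$ holds for $V(\pi^\star)-\mathbb EV(\hat\pi)$, for any policy $\hat\pi$ output after $T$ rounds.

A *program* is a relay without feedback. Its labels and transitions are fixed, so it is a read-once branching program of width $M$. Let $B^2=B^2(n,M,\nu)$ be the largest value of $\mathbb E|\mathbb E[S_m\mid s_m]|^2$ over programs of length $m\le n$ and multiplicity $\nu$. Note that $B\ge1$.

The next lemma removes the interaction.

**Lemma 2 (Weak observation does not help).** If $n\Delta^2\log(2n)\le1/100$, then every relay of length $n$ and multiplicity $\nu$ has $J\le25B^2$.

Conditioning on the feedback does not prove this, because the rewards then cease to be independent and uniform. Coupling each feedback sign to pure noise works for only about $1/\Delta$ rounds. Our proof uses martingale cancellation to reach nearly $1/\Delta^2$ rounds.

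It remains to bound $B$. The first bound controls all coordinates at once, which gives the dependence on $d$.

**Lemma 3.** If a program ends in state $s$ with probability $p>0$, then

$$\sum_t\big|\mathbb E[\xi_t\mid s_n=s]\big|^{3/2}\le2\sqrt M\,\log(1/p).$$

Consequently, $B^2\le C(\nu M)^{2/3}\log^{4/3}M$.

The last two lemmas cover very small and very large memories. They follow from known tools.

**Lemma 4.** $B^2\le8M(C\log 2n)^{2M}$.

**Lemma 5.** A block of any length $n$ has $J\le2\nu(\log M+n\Delta^2)$.

### 3.2 Regret Lower Bound

**Theorem 1.** Let $T\ge T_0$. For every protocol with $M$ states, there is a binary task on which

$$\mathrm{Regret}(T)\ \ge\ c\sqrt{dKT}\cdot\max\left\{\frac{\kappa}{\lambda^{3/2}},\ \frac1{\Delta\,(C\lambda)^{M+1}}\right\}.$$

The same bound divided by $T$ holds for the expected suboptimality of any output policy.

***Proof Sketch.*** Take blocks of length $n\approx1/(\Delta^2\lambda)$, so that Lemma 2 applies. For $d\le\Delta^{-2}$, the multiplicity is about $1/(d\Delta^2)$, up to logarithms. Lemmas 1 and 3 then give the cube-root term of $\kappa$. Using Lemma 4 instead gives the second term of the maximum. Lemma 5 with $n=d$ gives the square-root term of $\kappa$. Appendix A.1 contains the full proofs. ∎

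**Remark 1.** The identifiability condition of Xie et al. (2021, Assumption 2) does not remove the lower bound. Add an action known to have reward zero, and let $\pi_{\rm bad}$ always play it. Our hard tasks have $V(\pi^\star)\ge1/2$, so that condition holds with $\eta=\Delta/2$. The new action can be simulated by playing action 1 while the partner treats the reward as zero, and the simulation does not increase regret.

## 4 Interactive Algorithm

The partner's tool is an amplifier, which turns many slightly biased signs into one sign with a larger bias.

**Lemma 6.** Let $\ell\ge1$, let $L\ge1$ be an integer, and suppose $M\ge12L\,\ell^{1/(2L)}$. Put $A=\min\{\sqrt\ell,(\ell M)^{1/3}\}$. There is a randomized program with $M$ states and length at most $125^L\ell$ with the following property. On i.i.d. signs of mean $\beta$, it outputs a sign of mean $G(\beta)$, where $G$ is odd and

$$G(\beta)\ge\tfrac1{10}\min\{A\beta,1\}\qquad\text{for }\beta\ge0 .$$

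The construction nests random walks. It uses the idea of Braverman, Garg and Zamir (2021) that a clock can replace the recursion stack.

**Choice of parameters.** Fix an integer $L\ge1$ with $M\ge12L\Delta^{-1/L}$, and let $M_0=\lceil12/\Delta\rceil$. The partner runs $g$ amplifiers in parallel, each with $\ell=g/(d\Delta^2)$.

1. If $M<M_0$, take $g=1$ and use Lemma 6 with parameters $(M,L)$.
2. If $M\ge M_0$, take $g=\min\{d,\lfloor\log M/\log M_0\rfloor\}$ and use Lemma 6 with parameters $(M_0,1)$.

Let $A$ be the resulting gain. Set $\kappa_1=\sqrt{d/g}+(d/(M\Delta))^{1/3}$ and $\iota=\log(2dKT/\Delta)$.

**Comparing two actions.** A *cycle* serves up to $g$ contexts. Each served context $x$ has an ordered pair $(a,a')$ of actions.

1. Whenever $x$ arrives and its amplifier is unfinished, a fair shared coin is tossed. On heads, the learner plays $a$ and the amplifier reads $2r-1$. On tails, the learner plays $a'$ and the amplifier reads $1-2r$.
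2. When all amplifiers have finished, the partner sends their outputs one at a time. To send $b$, it shows $b$ for $\lceil8/\Delta^2\rceil$ rounds and then $-b$ for as many. The learner compares the two sums of $\hat\psi(y)$, breaking ties at random. Here $\hat\psi$ is the decoder from step 1 of Algorithm 1.

An *$\varepsilon$-test* runs $\lceil C\iota/\gamma^2\rceil$ cycles, where $\gamma=\frac1{20}\min\{A\varepsilon,1\}$. It declares that $a$ *beats* $a'$ if the average decoded sign exceeds $\gamma/2$.

> **Algorithm 1 (Ground, amplify, eliminate)**
>
> 1. The partner shows each expression for $\lceil16\log(2|\Psi|T)/\Delta^2\rceil$ rounds. The learner picks the decoder $\hat\psi$ with the largest empirical gap.
> 2. If $\kappa_1\ge1/\Delta$, the partner is oblivious for all remaining rounds, and the learner runs Exp3 in each context with reward $\hat\psi(y)$.
> 3. Otherwise, all actions start active. In phase $k=1,2,\dots$, process the contexts in groups of at most $g$, using $2^{-k}$-tests. In each context:
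>    - (a) Make one active action the champion. Test each other active action against the current champion, and replace the champion whenever it is beaten.
>    - (b) Test the final champion against each other active action, and deactivate those it beats.
>
> In step 3, the learner plays an active action whenever no cycle prescribes one. Testing stops if every context has a single active action.

### 4.1 Analysis of Algorithm 1

**Theorem 2.** Suppose Assumption 1 holds and $M\ge12L\Delta^{-1/L}$ for an integer $L\ge1$. Algorithm 1 uses at most $M$ states and has

$$\mathrm{Regret}(T)\le C^L\left(\kappa\sqrt{dKT\,\iota^3}+\frac{dK\iota^2}{\Delta^2}\right)+\frac{C\log|\Psi|}{\Delta^2}.$$

For every $M\ge2$, step 1 followed by the oblivious strategy of step 2 has regret at most $C\sqrt{dKT\log K}/\Delta+C\log(2|\Psi|T)/\Delta^2$.

***Proof Sketch.*** The amplifier's inputs have mean $R(x,a)-R(x,a')$. Up to factors $C^L$ and logarithms, a cycle costs $1/\Delta^2$ rounds per context, and it multiplies a small gap by $A$. Elimination therefore pays a factor $1/(\Delta A)\le\kappa_1$. The details are in Appendix A.2. ∎

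Together, the two theorems determine the exponent of $1/\Delta$.

**Corollary 1.** Fix $d$, $K$ and a bound on $|\Psi|$. Let $\Delta\to0$, with $T\ge T_0$ polynomial in $1/\Delta$. The minimax regret under Assumption 1 is $\sqrt{dKT}\,\Delta^{-\rho+o(1)}$, with $\rho$ as follows.

| Number of states | Exponent $\rho$ |
|---|---|
| $M=o\big(\log(1/\Delta)/\log\log(1/\Delta)\big)$ | $1$ |
| $M=\omega(\log(1/\Delta))$ and $M=\Delta^{-o(1)}$ | $1/3$ |
| $M\asymp\Delta^{-\alpha}$ with $0<\alpha\le1$ | $(1-\alpha)/3$ |
| $M\ge1/\Delta$ | $0$ |

If instead $d\asymp\Delta^{-\zeta}$ and $M\asymp\Delta^{-\alpha}$ with $\alpha,\zeta>0$, then

$$\rho=\min\Big\{1,\ \max\Big\{\frac{1+\zeta-\alpha}{3},\ \frac\zeta2\Big\}\Big\}.$$

## 5 Failure of Help with Rich Policy Classes

By Theorem 1, a partner saves at most logarithmic factors once $d\ge\Delta^{-2}\log M$. With more contexts, it saves at most a constant.

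**Theorem 3.** If $d\ge\Delta^{-4}\log^2M$ and $T\ge T_0$, then every protocol with $M$ states has $\mathrm{Regret}(T)\ge c\sqrt{dKT}/\Delta$ on some binary task. For every output policy $\hat\pi$, there is a binary task with

$$V(\pi^\star)-\mathbb EV(\hat\pi)\ge\frac c\Delta\sqrt{\frac{K\log|\Pi|}{T\log K}} .$$

***Proof of Theorem 3.*** Take $n=\lfloor\sqrt d\rfloor$. The multiplicity is at most one plus the number of pairs of rounds with equal contexts, so $\mathbb E\nu\le3/2$. Also $\log M\le\Delta^2\sqrt d\le2n\Delta^2$. By Lemma 5, we may take $\bar J=9n\Delta^2$, which is at least $1$. Lemma 1 gives both claims. ∎

Under uniform logging, the batch analysis of Xie et al. (2021) gives error of order $\Delta^{-1}\sqrt{K\log(|\Pi||\Psi|)/T}$. Theorem 3 shows that, in this regime, its dependence on $\Delta$, $\log|\Pi|$ and $T$ is optimal. This remains so with adaptive exploration, a known decoder and a cooperating partner.

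## 6 Related Work

Later work on IGL allows feedback that depends on the action (Xie et al., 2022) or on the context (Maghakian et al., 2023; Zhang et al., 2024). It also studies information-theoretic objectives (Hu et al., 2024) and multi-step problems (Zhang et al., 2026). In all of these, the feedback mechanism is fixed. Ananthakrishnan et al. (2026) study online assistance games, where a human and an assistant learn to coordinate. Our question is different, since it concerns the memory needed to overcome a weak decoder.

The closest bandit result is by Mayekar, Scarlett and Tan (2023). They prove regret $\Omega(\sqrt{KT/(\mathrm{SNR}\wedge1)})$ when a *memoryless* encoder sends rewards over a Gaussian channel. This is the analogue of the factor $1/\Delta$. For the binary channel, Theorems 1 and 2 show how much memory such a bound survives and what replaces it afterwards. Mitra et al. (2023) and Lau et al. (2026) let an agent aggregate rewards before sending noiseless bits, and do not count the states used for aggregation.

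Without a channel or a learner, detecting bias with few states is the coin problem, which goes back to Hellman and Cover (1970). Brody and Verbin (2010) and Steinberger (2013) showed that constant width gives only polylogarithmic amplification. Lemma 4 uses the Fourier bound of Chattopadhyay et al. (2018), which extends their results. Braverman, Garg and Zamir (2021) found the transition between logarithmic and polynomial width at bias $n^{-1/3}$. The exponent $1/3$ for a single unobserved coin is theirs. Our contribution concerns a state that is continually observed and steered, and that is shared among many contexts.

Several proof ideas are borrowed. The two-copy potential in Lemma 3 is an entropic version of the *spread* that Paterson et al. (2009) used for the maximum overhang problem. The relabeling of signs in Lemma 2 is familiar from the coin problem, and the second-moment step there is the energy inequality (Garsia, 1973). Lemma 5 follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014). Traces of Fisher information were used for communication lower bounds by Barnes et al. (2020). Elimination by comparisons is standard in dueling bandits (Yue et al., 2012).

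## 7 Discussion

A helpful partner can improve the guarantees of IGL polynomially, even with very little memory. For a fixed task, about $\log_2\log(1/\Delta)$ bits reduce the factor $1/\Delta$ to roughly its cube root, and $\log_2(1/\Delta)$ bits remove it up to logarithms. If $M$ is polynomial in $1/\Delta$, the polynomial gain disappears when $\log|\Pi|$ reaches about $1/\Delta^2$.

The results have limits. We do not determine the exponent for $M$ between $\log(1/\Delta)/\log\log(1/\Delta)$ and $\log(1/\Delta)$. The factor $C^L$ in Theorem 2 is a constant only when $M$ is at least a fixed power of $1/\Delta$. The threshold $T_0$ has not been optimized, and the upper bound assumes uniform contexts.

Algorithm 1 also relies on an agreed schedule and a free clock. It shows that the lower bound is nearly attained, and is not meant for a human user to follow. The lower bounds grant these resources for free, so they also apply to less capable partners.

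# Appendix

## A Detailed Proofs

We write $\phi(z)=\frac12[(1+z)\log(1+z)+(1-z)\log(1-z)]$. On $[-1,1]$ it satisfies $z^2/2\le\phi(z)\le z^2$.

### A.1 Proofs for Section 3

***Proof of Lemma 1.*** We bound the average loss under a prior, so we may fix all of the protocol's randomness. Set

$$\varepsilon^2=\frac{ndK}{160\,\bar JT}\le\frac1{100n^4}.$$

Write $R=(1+\theta)/2$ with $\theta\in\{0,\varepsilon\}^{dK}$. Let $\mathbb P_\theta$ be the law of the public history together with the states at the ends of blocks. We extend the protocol arbitrarily to complete the last block.

*One block.* Condition on the revealed past and on the block's contexts. The likelihood ratio of $(\xi,y)$ with respect to $\theta=0$ is $\Lambda_\theta=\prod_t(1+\theta_{j_t}\xi_t)$. It satisfies $|\Lambda_\theta-1|\le2\varepsilon n\le1/2$.

Suppose $\theta_j=0$, and let $N_j$ count the occurrences of label $j$. The product $Q_j=\prod_{t:j_t=j}(1+\varepsilon\xi_t)$ satisfies $|Q_j-1|\le2\varepsilon N_j$ and $|Q_j-1-\varepsilon S_{n,j}|\le\varepsilon^2N_j^2$. Hence

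$$\Lambda_{\theta+\varepsilon e_j}-\Lambda_\theta=\Lambda_\theta(Q_j-1)=\varepsilon S_{n,j}+\eta_j,\qquad|\eta_j|\le5\varepsilon^2nN_j .$$

Bound KL divergence by $\chi^2$ divergence, and use $\Lambda_{\theta+\varepsilon e_j}\ge1/2$. Summed over all $j$ with $\theta_j=0$, the KL divergences between the laws of $O$ under $\theta$ and $\theta+\varepsilon e_j$ are at most

$$2\sum_j\mathbb E_0\big(\mathbb E_0[\varepsilon S_{n,j}+\eta_j\mid O]\big)^2\le4\varepsilon^2J+100\varepsilon^4n^4\le\varepsilon^2(4J+1).$$

There are at most $2T/n$ blocks. The chain rule gives, for every $\theta$,

$$\sum_{j:\theta_j=0}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta+\varepsilon e_j})\le\frac{10\varepsilon^2\bar JT}{n}=\frac{dK}{16}.\tag{1}$$

*The prior.* Independently for each $x$, let $z_x=0$ with probability $1/2$, and let $z_x$ be uniform on $[K]$ otherwise. Put $\theta_{x,a}=\varepsilon\mathbf 1\{z_x=a\}$.

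Average (1) over the prior. It follows that the KL divergence from $z_x=0$ to $z_x=a$, averaged over $x$, $a$ and the other coordinates of $z$, is at most $1/8$. By Pinsker's and Jensen's inequalities, the corresponding average total variation distance is at most $1/4$.

When $z_x=0$, the average of $\mathbb E\hat\pi(a\mid x)$ over $a$ is $1/K\le1/2$. So its average under $z_x=a$ is at most $3/4$. Missing the good action costs $\varepsilon/2$, and a good action exists with probability $1/2$. The average suboptimality is therefore at least $\varepsilon/16$.

In each round, the learner's map from the current context to its action is such a policy $\hat\pi$. The average regret is thus at least $T\varepsilon/16$. ∎

***Proof of Lemma 2.*** Let $P$ be the law of the relay. Let $Q$ be the law with the same transition functions under which all $\xi_t,y_t$ are independent uniform signs. Expectations and the norm $\|F\|=(\mathbb E|F|^2)^{1/2}$ refer to $Q$ unless marked otherwise.

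Put $\mathcal G_t=\sigma(\xi_{\le t},y_{\le t})$ and $\Lambda_t=\prod_{i\le t}(1+\Delta u_iy_i)$, so that $dP/dQ=\Lambda_n$. The hypothesis gives $\Delta\sqrt n\le1/8$. Hence $\mathbb E\Lambda_t^2\le\mathbb E\Lambda_t^4\le e^{7n\Delta^2}\le2$. Define

$$b=\max_{t\le n}\big\|\,\mathbb E[\Lambda_tS_t\mid y_{\le t},s_t]\,\big\| .$$

Let $m$ attain the maximum, and let $F=\mathbb E[\Lambda_mS_m\mid y_{\le m},s_m]$. Steps 1–3 show that $b\le3B$. Since $B\ge1$, we may assume $b\ge3$ in those steps.

*Step 1: a self-bounding inequality.* The martingale $X_t=\mathbb E[F\mid\mathcal G_t]$ is a function of $(y_{\le t},s_t)$. Hence

$$X_t-X_{t-1}=\alpha_t\xi_t+\beta_ty_t,$$

where the vector $\alpha_t$ is a function of $(y_{<t},s_{t-1})$ and the vector $\beta_t$ is a function of $(y_{<t},s_t)$.

Put $D_t=\langle\alpha_t,e_{j_t}\rangle$ and $W=\sum_{t\le m}D_t$. Let $\gamma_t$ be the coefficient of $y_t$ in $\mathbb E[W\mid\mathcal G_t]$, viewed as an affine function of $y_t$. Orthogonality of martingale increments gives

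$$\sum_t\|\beta_t\|^2\le b^2,\qquad\sum_t\|\gamma_t\|^2\le\|W\|^2 .$$

Since $\mathbb E[\xi_i\langle F,e_{j_i}\rangle\mid\mathcal G_{i-1}]=D_i$, we have

$$N_t:=\mathbb E[\langle F,S_m\rangle\mid\mathcal G_t]=\langle X_t,S_t\rangle+\mathbb E[W\mid\mathcal G_t]-\sum_{i\le t}D_i .$$

Neither $S_t$ nor $D_1,\dots,D_t$ depends on $y_t$. So the coefficient of $y_t$ in $N_t$ is $\langle\beta_t,S_t\rangle+\gamma_t$. Telescoping $\mathbb E[\Lambda_tN_t]$ gives

$$b^2=\mathbb E[\Lambda_mN_m]=\mathbb EW+\Delta\sum_{t\le m}\mathbb E\big[\Lambda_{t-1}u_t\big(\langle\beta_t,S_t\rangle+\gamma_t\big)\big].$$

In the term with $\beta_t$, we may replace $\Lambda_{t-1}$ by $\Lambda_t$, because $y_t$ has mean zero and is independent of the other factors. The vector $u_t\beta_t$ is a function of $(y_{\le t},s_t)$, so this term is at most $b\|\beta_t\|$. By Cauchy–Schwarz,

$$b^2\le\mathbb EW+\Delta\sqrt n\,\big(b^2+\sqrt2\,\|W\|\big).\tag{2}$$

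*Step 2: comparison with programs.* Let $H_t=\mathbb E[|F|^2\mid\mathcal G_t]$. We claim that

$$\mathbb E\Big[\sum_{t<i\le m}|D_i|\ \Big|\ \mathcal G_t\Big]\le B\sqrt{H_t}.\tag{3}$$

Set $\xi_i'=\mathrm{sign}(D_i)\,\xi_i$, with $\mathrm{sign}(0)=1$. The multiplier is a function of $(y_{<i},s_{i-1})$. So the $\xi_i',y_i$ are again independent uniform signs, and $s_i$ is a function of $(y_{<i},s_{i-1},\xi'_i)$.

The left side of (3) equals $\mathbb E[\langle F,\sum_{t<i\le m}\xi_i'e_{j_i}\rangle\mid\mathcal G_t]$. Condition further on the whole sequence $y$. Steps $t+1,\dots,m$ then form a program in the $\xi_i'$ with multiplicity $\nu$, and $F$ is a function of its final state. Cauchy–Schwarz and the definition of $B$, followed by Jensen's inequality, give (3).

*Step 3: closing the inequality.* Taking $t=0$ in (3) gives $\mathbb EW\le Bb$. Let $\bar W=\sum_{t\le m}|D_t|$ and $H^*=\max_tH_t$. Since $D_t$ is $\mathcal G_{t-1}$-measurable, (3) also gives

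$$\mathbb E\bar W^2\le2\,\mathbb E\sum_t|D_t|\sum_{i\ge t}|D_i|\le2B\,\mathbb E\big[\bar W\sqrt{H^*}\big].$$

Thus $\|W\|\le\|\bar W\|\le2B\sqrt{\mathbb EH^*}$.

Doob's inequalities give $Q(H^*>z)\le b^2/z$ and $\mathbb E(H^*)^2\le4\mathbb E|F|^4\le8n^4$, where we used $|S_m|\le n$. Splitting at $1$ and at $n^4$,

$$\mathbb EH^*\le1+4b^2\log n+8\le4b^2\log(2n).$$

So $\|W\|\le4Bb\sqrt{\log 2n}$. Substituting into (2) gives $b^2\le Bb+b^2/8+0.4\sqrt2\,Bb$, and hence $b\le3B$.

*Step 4: returning to $P$.* Let $\bar\Lambda=\mathbb E[\Lambda_n\mid O]$ and $Z=\mathbb E_P[S_n\mid O]$. Then $\|\bar\Lambda Z\|\le b$ and $|Z|\le n$. Splitting on whether $\bar\Lambda\ge1/e$,

$$J=\mathbb E\big[\bar\Lambda|Z|^2\big]\le eb^2+n^2\,Q(\bar\Lambda<1/e).$$

Let $k=4\log(2n)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, Jensen's inequality gives

$$\mathbb E\bar\Lambda^{-k}\le\mathbb E\Lambda_n^{-k}\le\big(e^{k\Delta^2}\cosh k\Delta\big)^n\le e^{2k^2n\Delta^2}\le e^{k/2}.$$

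By Markov's inequality, $Q(\bar\Lambda<1/e)\le e^{-k/2}=(2n)^{-2}$. Therefore $J\le9eB^2+1/4\le25B^2$. ∎

***Proof of Lemma 3.*** Let $X_t=\Pr(s_n=s\mid s_t)/p$. This is a nonnegative martingale with $X_0=1$ and $X_n\in\{0,1/p\}$.

A *node* $v$ of layer $t$ is a possible value of $s_{t-1}$. Let $m_v$ be its probability and $z_v$ the value of $X_{t-1}$ there. From $v$, the martingale moves to $z_v(1\pm\delta_v)$ with equal probabilities, for some $\delta_v\in[0,1]$. Put $\mu_v=m_vz_v$. The quantity $c_t=\mathbb E[\xi_t\mid s_n=s]=\mathbb E[X_t\xi_t]$ then satisfies

$$|c_t|\le\sum_{v\in\text{layer }t}\mu_v\delta_v .\tag{4}$$

*One copy.* The potential $\mathbb E[X_t\log X_t]$ rises from $0$ to $\log(1/p)$, and node $v$ contributes $\mu_v\phi(\delta_v)$. Summing over all layers,

$$\sum_v\mu_v\delta_v^2\le2\log(1/p).\tag{5}$$

*Two copies.* Let $\Gamma(z,z')=zz'\log\max\{z,z'\}$, with value $0$ when $zz'=0$. For $z'>0$ it equals $z'\max\{z\log z,\,z\log z'\}$, so it is convex in each argument separately.

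Let $X'$ come from an independent run of the program. The potential $\mathbb E\Gamma(X_t,X'_t)$ also goes from $0$ to $\log(1/p)$. Given the current nodes of both runs, its expected increment is nonnegative, by separate convexity.

Both runs are at $v$ with probability $m_v^2$. To compute the increment in that case, write $\log\max\{z,z'\}=\frac12\log(zz')+\frac12|\log(z/z')|$. With $\delta=\delta_v$, the expected increment is

$$z_v^2\Big[\phi(\delta)+\frac{1-\delta^2}{4}\log\frac{1+\delta}{1-\delta}\Big]\ \ge\ \frac{z_v^2}{2}\big[\delta^2+\delta(1-\delta^2)\big]\ \ge\ \frac{z_v^2\,\delta}2,$$

where $\delta=1$ is covered by continuity. Hence

$$\sum_v\mu_v^2\delta_v\le2\log(1/p).\tag{6}$$

By Cauchy–Schwarz, (5) and (6) give $\sum_v(\mu_v\delta_v)^{3/2}\le2\log(1/p)$. Each layer has at most $M$ nodes, so (4) and Hölder's inequality prove the first claim.

For the second claim, use $\|\cdot\|_2\le\|\cdot\|_{3/2}$ and Hölder's inequality within each label:

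$$\big|\mathbb E[S_n\mid s_n=s]\big|^{3/2}\le\sum_j\Big|\sum_{t:j_t=j}c_t\Big|^{3/2}\le2\sqrt{\nu M}\log(1/p).$$

For the random final state, $\log(1/p)$ exceeds $\log M+z$ with probability at most $e^{-z}$. Raising the last display to the power $4/3$ and averaging gives the bound on $B^2$. ∎

***Proof of Lemma 4.*** We use the following theorem of Chattopadhyay et al. (2018). If $f:\{\pm1\}^n\to\{0,1\}$ is computed by an oblivious read-once branching program of width $M$, then

$$\sum_{|I|=k}|\hat f(I)|\le b^k\quad\text{for every }k\ge1,\qquad\text{where }b=(C\log 2n)^M\ge1 .$$

Apply it to $f=\mathbf 1\{s_n=s\}$, with $p=\mathbb Ef>0$. Let $q(z)$ be the expectation of $f$ when the $\xi_t$ are independent with means $z\cdot\mathrm{sign}\hat f(\{t\})$. Then $q(z)=p+\sum_{k\ge1}q_kz^k$, where $|q_k|\le b^k$ and $q_1=\sum_t|\hat f(\{t\})|$.

At $z=-q_1/(4b^2)$ we have $|z|\le1/(4b)$, and so

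$$0\le q(z)\le p+q_1z+2b^2z^2=p-\frac{q_1^2}{8b^2}.$$

Thus $p\,|\mathbb E[S_n\mid s_n=s]|^2\le q_1^2/p\le8b^2$. Sum over the $M$ states. ∎

***Proof of Lemma 5.*** Draw a table $\Xi=(\xi_{t,a})$ of independent uniform signs, and use $\xi_t=\xi_{t,a_t}$. The outcome $O$ determines the actions, and its likelihood involves only the entries that were used. Unused entries therefore have conditional mean zero.

So coordinate $(x,a)$ of $\mathbb E[S_n\mid O]$ equals $\sum_{t:x_t=x}\mathbb E[\xi_{t,a}\mid O]$. By Cauchy–Schwarz, the bound $z^2\le2\phi(z)$, and independence of the entries,

$$J\le\nu\sum_{t,a}\mathbb E\big(\mathbb E[\xi_{t,a}\mid O]\big)^2\le2\nu\sum_{t,a}I(\xi_{t,a};O)\le2\nu\,I(\Xi;O).$$

Each feedback sign has $I(\Xi;y_t\mid y_{<t})\le\phi(\Delta)\le\Delta^2$. The final state adds at most $\log M$. ∎

***Proof of Theorem 1.*** Every block length below is at most $d+\Delta^{-2}$, so Lemma 1 applies. It suffices to bound $\sqrt{n/\bar J}$ from below.

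Summing the moment generating functions of the context counts gives $\mathbb Ee^\nu\le d\,e^{2n/d}$. Hence $\mathbb E\nu\le\log d+2n/d$.

(a) For $n=1$ we have $J\le1$. This gives the factor $1$.

(b) For $n=d$, Lemma 5 allows $\bar J=4\lambda(\log M+d\Delta^2)$. This gives the factor $c\lambda^{-1/2}\min\{1/\Delta,\sqrt{d/\log M}\}$.

For (c) and (d), take $n=\max\{1,\lfloor1/(200\Delta^2\lambda)\rfloor\}$. Then $n\ge1/(400\Delta^2\lambda)$ and $\log 2n\le2\lambda$. We have $J\le25B^2$, by Lemma 2 if $n>1$ and trivially if $n=1$.

(c) Lemma 4 gives the factor $c/(\Delta(C\lambda)^{M+1})$. This is the second term of the theorem.

(d) Suppose $d\le\Delta^{-2}$ and $M\le\Delta^{-2}$. Then $\mathbb E\nu\le C\lambda/(d\Delta^2)$ and $\log M\le2\lambda$. Lemma 3 and Jensen's inequality allow $\bar J=C\lambda^2(M/(d\Delta^2))^{2/3}$. This gives the factor $c\lambda^{-3/2}(d/(M\Delta))^{1/3}$.

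Outside the range of (d), the cube-root term is dominated by the others. If $d>\Delta^{-2}$, it is at most $\sqrt d/M^{1/3}\le\sqrt{d/\log M}$. If $M>\Delta^{-2}$, it is at most $(d/\sqrt M)^{1/3}\le1+\sqrt{d/\log M}$. In every case, the best of (a), (b) and (d) is at least $c\kappa/\lambda^{3/2}$. ∎

### A.2 Proofs for Section 4

***Proof of Lemma 6.*** *One level.* For an integer $w$, run a walk from $0$ whose steps are the input signs. Stop when it reaches $\pm w$ or has made $w^2$ steps. If it stops at $Z$, output a sign with conditional mean $Z/w$. By symmetry, the output mean $\beta'$ is an odd function of $\beta$.

Let $\beta>0$, and let $N$ be the number of steps made. Then $\mathbb EZ=\beta\,\mathbb EN$ and $\mathbb EZ^2\le(1+2\beta w)\mathbb EN$. Since $Z^2+N\ge w^2$ always, $\mathbb EN\ge w^2/(2+2\beta w)$. Thus $\beta'>0$ and

$$\frac1{\beta'}\le\frac2{w\beta}+2 .\tag{7}$$

*Nesting.* Level 1 reads the inputs directly, with parameter $w_1$. Level $i\ge2$ has parameter $w_i$ and obtains each step from a fresh run of level $i-1$.

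Step $k$ of level $i$ is divided into time slots, one for each position $z$ with $|z|<w_i$ and $z\equiv k-1\pmod 2$. There are at most $w_i$ such slots. In the slot for $z$, a walk at $z$ forgets its position, runs level $i-1$, and moves to $z\pm1$ according to the output. The clock identifies $z$. A walk at any other position ignores the inputs of that slot. By parity, each unstopped walk moves exactly once per step.

The state sets of the levels therefore add. The program has at most $\sum_i(2w_i+1)$ states and length at most $w_1^2\prod_{i\ge2}w_i^3$.

*Parameters.* Let $v_1=\min\{\sqrt\ell,M/(12L)\}$, which is at least $\ell^{1/(2L)}$. For $2\le i\le L$, let $v_i=(\ell/v_1^2)^{1/(3L-3)}$, which is at most $\ell^{1/(3L)}$. Then $1\le v_i\le M/(12L)$ for all $i$, and $v_1^2\prod_{i\ge2}v_i^3=\ell$.

Take $w_i=\lceil4v_i\rceil\le5v_i$. The program has at most $11\sum_iv_i\le M$ states and length at most $125^L\ell$. Moreover,

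$$A':=\prod_i\frac{w_i}2\ \ge\ 2^L(\ell v_1)^{1/3}\ \ge\ \frac A2 .$$

Iterating (7) with $w_i\ge4$ gives $1/G(\beta)\le1/(A'\beta)+4$. This implies the stated bound. ∎

***Proof of Theorem 2.*** *Grounding.* By Hoeffding's inequality, with probability at least $1-1/T$, every empirical gap in step 1 is accurate to within $\Delta/4$. Then $\Delta\hat\psi\ge\Delta/2$. This step and its failure event contribute at most $C\log(2|\Psi|T)/\Delta^2$ to the regret. Assume from now on that it succeeds.

*The oblivious branch.* Here $\mathbb E[\hat\psi(y)\mid x,a]=\mathbb E_{P_-}\hat\psi+R(x,a)\,\Delta\hat\psi$. Anytime Exp3 has expected regret at most $C\sqrt{Km\log K}$ after $m$ rounds with rewards in $[0,1]$ (Auer et al., 2002). Summing over contexts and dividing by $\Delta\hat\psi$ gives regret at most $C\sqrt{dKT\log K}/\Delta$. This proves the last claim of the theorem.

*The amplifying branch.* Here $\kappa_1<1/\Delta$, so $1\le\ell\le\Delta^{-2}$, and Lemma 6 applies for either choice of parameters. The partner uses at most $M$ states in the first case and $M_0^g\le M$ in the second. Each amplifier's clock is determined by the public history.

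In the first case, $1/(\Delta A)=\max\{\sqrt d,(d/(M\Delta))^{1/3}\}$. In the second case $A=\sqrt\ell$, so $1/(\Delta A)=\sqrt{d/g}$. In both cases, $1/(\Delta A)\le\kappa_1$.

*Correctness of the tests.* The amplifier of context $x$ reads i.i.d. signs with mean $\beta=R(x,a)-R(x,a')$. By symmetry, the probability of a transmission error is the same for both signs. By Hoeffding's inequality, it is at most $e^{-2}<1/4$.

The decoded signs in a test are therefore i.i.d. Their mean is at most $0$ if $\beta\le0$, and at least $\gamma$ if $\beta\ge\varepsilon$. In these two cases the test errs with probability at most $1/(dT^2)$. At most $dT$ tests begin within the horizon, so errors add at most $1$ to the regret.

Suppose no test errs, and write $\varepsilon_k=2^{-k}$. An optimal action is never beaten, so it stays active. In step (a), the champion's mean reward never decreases. It is within $\varepsilon_k$ of optimal once an optimal action has been considered. After step (b), every active action is within $2\varepsilon_k$ of optimal. Hence every action played in phase $k$ has gap at most $4\varepsilon_k$.

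*Length of a phase.* Seeing every context once takes at most $d(1+\log d)$ rounds in expectation. So the amplifiers of a cycle finish within $C\,125^L\lambda d\ell$ expected rounds. Transmission takes at most $Cg/\Delta^2=Cd\ell$ rounds.

A phase has $\lceil d/g\rceil$ groups, each with at most $2K$ successive tests. Its expected length is therefore at most

$$U\big(1+(A\varepsilon_k)^{-2}\big),\qquad U=C\,125^L\lambda\,\iota\,dK/\Delta^2 .$$

The regret of this branch is at most

$$1+\sum_{k\ge1}4\varepsilon_k\min\Big\{T,\ U+\frac U{A^2\varepsilon_k^2}\Big\}\le1+4U+\frac{C\sqrt{UT}}A\le C^L\Big(\kappa_1\sqrt{\lambda\iota\,dKT}+\frac{dK\iota^2}{\Delta^2}\Big).$$

*Combining the branches.* Since $\log M_0\le C\lambda$, both choices of $g$ satisfy $d/g\le1+C\lambda d/\log M$. Thus $\min\{1/\Delta,\kappa_1\}\le C\sqrt\lambda\,\kappa$. The algorithm takes the branch attaining this minimum, and $\lambda\le\iota$. The theorem follows. ∎

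***Proof of Corollary 1.*** In every case, $\lambda$ and $\iota$ are $O(\log(1/\Delta))$. Since $T\ge T_0$, we also have $dK/\Delta^2\le\sqrt{dKT}$.

In the first row, $(C\lambda)^{M+1}=\Delta^{-o(1)}$. Theorem 1 then matches the last claim of Theorem 2.

In all other cases, $M/\log(1/\Delta)\to\infty$. For each fixed $\tau>0$, the choice $L=\lceil\tau\log(1/\Delta)\rceil$ is eventually admissible in Theorem 2, and it gives $C^L=\Delta^{-O(\tau)}$. So the minimax regret is $\kappa\sqrt{dKT}\,\Delta^{o(1)}$, and evaluating $\kappa$ gives the stated exponents.

When $M\ge\Delta^{-\alpha}$ for a fixed $\alpha>0$, the constant $L=\lceil2/\alpha\rceil$ is eventually admissible. The upper and lower bounds then differ by a polylogarithmic factor. ∎
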